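# Existence of Markov-perfect equilibria in one-dimensional differential games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give conditions for a symmetric discounted differential game, with state and actions in compact intervals, to have a symmetric Markov-perfect equilibrium in pure, stationary, Borel measurable strategies. Apart from differentiability, feasibility and two mild nondegeneracy conditions, we ask only that the velocity of the state increases with each action, and that each player's payoff is concave in this velocity. No concavity or monotonicity in the state is needed. All equilibrium trajectories are monotone. Symmetry cannot be dropped: there is a smooth asymmetric two-player game that has no pure stationary equilibrium.

&nbsp;

Differential games with a single state variable are the standard dynamic models of pollution, common resources and public investment, and Markov-perfect equilibrium is their standard solution concept. Yet, to our knowledge, there is no general theorem saying that such an equilibrium exists, even for identical players. The Hamilton–Jacobi equation of a symmetric game is scalar, but its Hamiltonian need not be convex, and its characteristics are not the trajectories of the game. A solution may therefore push the state from both sides towards a point where it cannot stay.

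Equilibria have been found for particular classes of games. Tsutsui and Mino (1990) and Rowat (2007) treat linear-quadratic games, and Dockner and Sorger (1996) and Sorger (1998) resource games with special structure. Dockner and Wagener (2014) give necessary and sufficient conditions in terms of an auxiliary differential equation, which is then analysed model by model. Bressan and Priuli (2006) prove existence for two players with dynamics $\dot x=q_1+q_2$, quadratic action costs, and state costs that are monotone in the same direction or nearly linear. In discrete time, Sundaram (1989) has an existence theorem for symmetric resource games.

Recently Jaakkola and Wagener (2026a) developed a theory of best responses to discontinuous Markov strategies, and used it to find all symmetric equilibria of a climate game. For that programme they extended a result of Hartl (1987), showing that one-dimensional control problems that are concave in the velocity have monotone maximisers if they have any (Jaakkola & Wagener, 2026b). Along a monotone trajectory the state can replace time as the independent variable. This suggests building an equilibrium by two sweeps through the state space, one for each direction of motion.

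The first theorem of this article carries this out. Under the same concavity hypothesis, together with differentiability, feasibility and nondegeneracy conditions, a symmetric game whose dynamics increase in the actions has a symmetric equilibrium. The game may have tipping points, irreversible regions and binding action constraints, and its static equilibria need not be unique. The second theorem shows that the first fails for asymmetric players. The closest earlier result is that of Priuli (2007), who found a game with nonsmooth costs whose Hamilton–Jacobi system has no solution satisfying certain growth and jump conditions. The example given here is smooth, and it excludes all pure stationary Borel strategies.

We use Carathéodory trajectories, as do Bressan and Priuli (2006). The strategies that we construct are Borel functions, and we do not show that they belong to the more regular strategy space of Jaakkola and Wagener (2026a).

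## 1 Context

There are $N\ge2$ players. Player $i$ chooses actions $q_i(t)\in[0,1]$ to maximise
$$\int_0^\infty u_i(x(t),q(t))\exp(-rt)\,\mathrm dt,$$
where $r>0$ and $q=(q_1,\dots,q_N)$. The state moves in a compact interval $X=[\underline x,\overline x]$ according to $\dot x=f(x,q)$.

A *strategy* is a Borel function $\phi_i:X\to[0,1]$. A *trajectory* of a strategy profile $\phi$ is an absolutely continuous function $x:[0,\infty)\to X$ such that $\dot x=f(x,\phi(x))$ almost everywhere. A *deviation* of player $i$ consists of a measurable function $q_i:[0,\infty)\to[0,1]$ and an absolutely continuous function $x:[0,\infty)\to X$ such that $\dot x=f(x,q_i,\phi_{-i}(x))$ almost everywhere. The profile is a *Markov-perfect equilibrium* if from every initial state it has a trajectory on which no player can improve by a deviation from that state.

**Assumption 1.** *The functions $f$ and $u_i$ satisfy the following conditions.*

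*(i) They are continuously differentiable on $X\times[0,1]^N$, and $\partial f/\partial q_i>0$ for all $i$.*

*(ii) If $x$ and $q_{-i}$ are fixed and $q_i$ varies, then $u_i$ is a concave function of the velocity $f$.*

*(iii) We have $f(\underline x,1,\dots,1)\ge0\ge f(\overline x,0,\dots,0)$.*

*(iv) The boundary of the set $R=\{x: f(x,0,\dots,0)\le0\le f(x,1,\dots,1)\}$ has measure zero.*

The second condition is the concavity hypothesis of Jaakkola and Wagener (2026b). The third is necessary for the state to be kept in $X$ at all. The set $R$ consists of the states that the players can jointly hold fixed, and in applications it is a finite union of intervals.

The game is *symmetric* if $f$ is invariant under permutations of the actions, and $u_i(x,q)=u(x,q_i,q_{-i})$ for a function $u$ that is invariant under permutations of $q_{-i}$. For such a game and $s\in[0,1]$ we set
$$v(x,s)=f,\qquad g(x,s)=u_1,\qquad p(x,s)=-\frac{\partial u_1/\partial q_1}{\partial f/\partial q_1},$$
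with the right hand sides evaluated at $(x,s,\dots,s)$. Thus $p$ is the shadow price that supports the common action $s$. To allow for binding constraints, let $[s]$ be the point of $[0,1]$ nearest to $s\in\mathbb R$, and put
$$v(x,s)=v(x,[s]),\qquad g(x,s)=g(x,[s]),\qquad p(x,s)=p(x,[s])+s-[s].$$
The Hamiltonian of the game is
$$H(x,s)=g(x,s)+p(x,s)v(x,s).$$
Let $a(x)$ be the minimiser of $|v(x,\cdot)|$ on $[0,1]$, and let $h(x)=g(x,a(x))/r$. Both functions are Lipschitz on $X$ and continuously differentiable on the interior of $R$. For $x\in R$, the action $a(x)$ holds the state fixed, $h(x)$ is the resulting payoff, and $H(x,a(x))=rh(x)$.

**Assumption 2.** *For almost all $x\in R$, if $H(x,\cdot)$ is constant on a subinterval of $[0,1]$ containing $a(x)$, then so is $p(x,\cdot)$.*

This assumption holds automatically if each payoff depends only on the state and the player's own action. In that case $g_s=-pv_s/N$. On an interval as in the assumption, the function $m=pv=rh-g$ then satisfies $m_s=mv_s/(Nv)$ on either side of $a(x)$, so that it is a multiple of $|v|^{1/N}$ there. As $p=m/v$ is bounded and $N\ge2$, it follows that $p=0$.

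For general payoffs, the derivative of $H(x,\cdot)$ at $a(x)$, taken within $[0,1]$, is $(N-1)(\partial u_1/\partial q_2-\partial u_1/\partial q_1)$. It is therefore sufficient that this quantity is nonzero for almost all $x\in R$.

As an example, take the shallow lake game of Mäler et al. (2003), with general payoffs:
$$\dot x=\sum_i q_i-\delta x+\frac{x^2}{1+x^2},\qquad u_i=U(q_i)-D(x).$$
Here $\delta>0$ and $X=[0,(N+1)/\delta]$. Both assumptions hold for every concave $U\in C^1([0,1])$ and every $D\in C^1(X)$.

The main result is proved in Section 4.

**Theorem 1.** *Let a symmetric game satisfy Assumptions 1 and 2. Then it has a Markov-perfect equilibrium in which all players use the same strategy. All trajectories of this equilibrium are monotone, all those starting at $x$ give the same payoff $V(x)$, and $V$ is absolutely continuous.*

The theorem does not extend to asymmetric games, as we show in Section 5.

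**Theorem 2.** *There is a two-player game with smooth data that satisfies Assumption 1, in which each payoff depends only on the state and the player's own action, and that has no Markov-perfect equilibrium.*

## 2 A verification lemma

We use two standard facts. The first is the *chain rule*: if $\psi$ is a bounded Borel function with primitive $\Psi$, and $x$ is absolutely continuous, then $\Psi(x(t))$ has derivative $\psi(x(t))\dot x(t)$ almost everywhere (Serrin & Varberg, 1969).

The chain rule implies that every trajectory of every profile is monotone. Indeed, for $\psi(x)=f(x,\phi(x))$ the derivative of $\Psi(x(t))$ is $\dot x(t)^2$. Hence $x(t_1)=x(t_2)$ forces $x$ to be constant on $[t_1,t_2]$.

The second fact is the *gluing rule*. Let $y$ vanish outside a union of disjoint relatively open subintervals of $X$. Let it be absolutely continuous on the closure of each, with $|y'|$ bounded there by a single function that is integrable on $X$. Then $y$ is absolutely continuous on $X$, and $y'=0$ almost everywhere outside the union.

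From here to the end of Section 4, the game is symmetric and satisfies Assumptions 1 and 2.

**Lemma 1.** *Let $V:X\to\mathbb R$ be absolutely continuous, let $s:X\to\mathbb R$ be Borel, and assume that*
$$rV(x)=H(x,s(x))\ \text{ for all }x,\qquad V'(x)=p(x,s(x))\ \text{ for almost all }x.\tag{1}$$
*Let all players use the strategy $[s(x)]$. Then every trajectory starting at $x_0$ has payoff $V(x_0)$, and no deviation from $x_0$ has a higher payoff.*

*Proof.* By Assumption 1(ii), the payoff lies below its tangent as a function of the velocity. Since $f$ increases in the action, this gives
$$u(x,q,[s],\dots,[s])+p(x,s)f(x,q,[s],\dots,[s])\le H(x,s)\tag{2}$$
for all $q\in[0,1]$ and $s\in\mathbb R$, with equality if $q=[s]$.

Let $s_n(x)$ be the point of $[-n,n]$ nearest to $s(x)$, so that $[s_n]=[s]$. Let $V_n$ be the primitive of $p(x,s_n(x))$ that agrees with $V$ at $\underline x$. By dominated convergence $V_n\to V$ uniformly. Moreover, $H(x,s_n(x))$ lies between $H(x,[s(x)])$ and $rV(x)$, and it tends to $rV(x)$ for every $x$.

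By (2) and the chain rule, the payoff of a deviation is at most
$$\int_0^\infty\Big(H(x,s_n(x))-\frac{\mathrm d}{\mathrm dt}V_n(x)\Big)e^{-rt}\,\mathrm dt=V_n(x_0)+\int_0^\infty\big(H(x,s_n(x))-rV_n(x)\big)e^{-rt}\,\mathrm dt.$$
For a trajectory we have equality. The right hand side tends to $V(x_0)$. □

It remains to solve (1) in such a way that a trajectory starts from every state.

## 3 The Hamilton–Jacobi equation can be solved along branches

Equation (1) is an implicit differential equation, and the root $s$ can in general not be chosen continuously. We replace it by a convex differential inclusion whose solutions can be corrected afterwards.

Let $B\subset X\times\mathbb R\times\mathbb R$ be relatively open, and let $O$ be its projection on the first two coordinates. Let $Z$ be the closure in $O\times\mathbb R$ of the set $\{(x,w,s)\in B:H(x,s)=rw\}$. We call $B$ a *branch* with *domain* $O$ if two conditions hold:

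- for each $(x,w)\in O$, the section $B(x,w)$ is an interval on which $H(x,\cdot)-rw$ takes both signs;
- the sections $Z(x,w)$ are locally bounded on $O$.

The set of slopes $\Pi(x,w)=p(x,Z(x,w))$ is then nonempty and compact. An *exact solution* is a locally Lipschitz function $W$ on an interval, with graph in $O$, such that $W'\in\Pi(x,W)$ almost everywhere.

**Lemma 2.** *For every branch there is an upper semicontinuous correspondence $K$ on $O$, whose values are nonempty compact intervals in the convex hull of $\Pi$, with the following property. If $W$ solves $W'\in K(x,W)$ on an open interval $I$, and $\varepsilon:I\to(0,\infty)$ is continuous, then there is an exact solution $\tilde W$ on $I$ such that $|\tilde W-W|\le\varepsilon$.*

We fix such a $K$ for each branch, and call the solutions of $W'\in K(x,W)$ *relaxed solutions*. They have the usual properties (Filippov, 1988, §7). One passes through each point of $O$, and it can be continued in either direction until it reaches an end of $X$ or leaves every compact subset of $O$. A locally uniform limit of relaxed solutions is a relaxed solution if its graph lies in $O$.

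Treating convex and nonconvex points separately, as the proof does, goes back to Olech (1975). The correction is a convex integration argument; compare Dacorogna and Marcellini (1999) and De Lellis and Székelyhidi (2009).

*Proof.* A *bracket* at $z=(x,w)$ is a compact interval in $B(z)$ at whose end points $H(x,\cdot)-rw$ has strictly opposite signs. With $A$ running over the brackets at $z$, set
$$\alpha(z)=\inf_A\max_{s\in A}p(x,s),\qquad \beta(z)=\sup_A\min_{s\in A}p(x,s).$$
A bracket at $z$ is a bracket at all nearby points. Hence $\alpha$ is upper and $\beta$ is lower semicontinuous.

Every bracket $[s_1,s_2]$ contains a *core*, that is, a compact interval of roots, possibly a point, that is a limit of brackets. For instance, if $H(x,s_1)>rw$, take $[s_3,s_4]$ with $s_4=\inf\{s>s_1:H<rw\}$ and $s_3=\sup\{s<s_4:H>rw\}$. The values of $\alpha$ and $\beta$ therefore do not change if $A$ runs over the cores instead. Consequently $\alpha(z),\beta(z)\in\Pi(z)$. If $\beta(z)\le\alpha(z)$, then the image of any core under $p(x,\cdot)$ contains $[\beta(z),\alpha(z)]$, and so does $\Pi(z)$.

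The set $\Omega=\{\alpha<\beta\}$ is open. Outside $\Omega$ we put $K=[\beta,\alpha]$. On $\Omega$ we put $K=\{k\}$, where $k$ is a continuous function with $\alpha<k<\beta$. If $\Omega=O$, any such function will do, and a partition of unity provides one.

Otherwise, for $\zeta\in\Omega$ let $\delta(\zeta)$ be the distance to $O\setminus\Omega$, and choose $\zeta'\in O\setminus\Omega$ with $|\zeta-\zeta'|<2\delta(\zeta)$. Take $k_\zeta\in(\alpha(\zeta),\beta(\zeta))$ within distance $\delta(\zeta)$ of the point of $[\alpha(\zeta),\beta(\zeta)]$ nearest to $\alpha(\zeta')$. As $\beta(\zeta')\le\alpha(\zeta')$, we have
$$\min\{\beta(\zeta),\beta(\zeta')\}-\delta(\zeta)\le k_\zeta\le\max\{\alpha(\zeta),\alpha(\zeta')\}+\delta(\zeta).\tag{3}$$
The inequalities $\alpha<k_\zeta<\beta$ hold on a ball around $\zeta$ of radius less than $\delta(\zeta)/2$. We obtain $k$ by averaging the $k_\zeta$ with a partition of unity subordinate to these balls.

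Suppose that $z_n\in\Omega$ tends to $z\in O\setminus\Omega$. If the ball around $\zeta$ contains $z_n$, then $\delta(\zeta)\le2|z_n-z|$, so that the points $\zeta$ and $\zeta'$ involved in $k(z_n)$ tend to $z$. By (3), all limit points of $k(z_n)$ lie in $[\beta(z),\alpha(z)]$. Hence $K$ is upper semicontinuous.

Now let $W$ and $\varepsilon$ be given. We may assume that the closed tube $|w-W(x)|\le\varepsilon(x)$ lies in $O$. Let $I'$ be the open set of $x\in I$ for which $(x,W(x))\in\Omega$. Almost everywhere outside $I'$ we already have $W'\in\Pi(x,W)$. Write $I'$ as a countable union of non-overlapping compact intervals $[c,d]$. By the gluing rule and the local boundedness of $\Pi$, it is sufficient to find on each $[c,d]$ an exact solution in the tube that agrees with $W$ at $c$ and $d$.

Let $\mathcal F$ be the set of $y\in C^1([c,d])$ that agree with $W$ at $c$ and $d$ and satisfy
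$$|y-W|<\varepsilon,\qquad\alpha(x,y)<y'<\beta(x,y).$$
It contains $W$, and the derivatives of its elements are uniformly bounded. Let $\Gamma$ be the graph of $\Pi$ over the part of the tube above $[c,d]$, which is compact. Let $\Delta_y(x)$ be the distance of $(x,y(x),y'(x))$ to $\Gamma$. Since $\alpha,\beta\in\Pi$, every number within distance $\Delta_y(x)/2$ of $y'(x)$ lies strictly between $\alpha$ and $\beta$.

Given $y\in\mathcal F$, choose a smooth function $\theta$, vanishing at $c$ and $d$, such that $0\le\theta\le\Delta_y/2$ and $\|\theta\|^2\ge\|\Delta_y\|^2/5$. Here norms are those of $L^2([c,d])$. The inequalities defining $\mathcal F$ are open conditions, so $y+n^{-1}\theta\sin(nx)$ belongs to $\mathcal F$ for large $n$. The derivative of the perturbation tends weakly to zero, and its squared norm tends to $\|\theta\|^2/2$. We can therefore choose $y_0=W,y_1,y_2,\dots$ in $\mathcal F$ such that
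$$\|y_{n+1}'-y_n'\|^2\ge\tfrac1{20}\|\Delta_{y_n}\|^2,\qquad|\langle y_{n+1}'-y_n',y_j'\rangle|\le2^{-n}\quad\text{for }j\le n.$$
For $m>j$ it follows that
$$0\le\|y_m'-y_j'\|^2\le\|y_m'\|^2-\|y_j'\|^2+2^{2-j}.$$
Hence the bounded sequence $\|y_n'\|$ converges, $\{y_n'\}$ is a Cauchy sequence, and $\|\Delta_{y_n}\|\to0$. The limit $y$ of the $y_n$ satisfies $(x,y,y')\in\Gamma$ almost everywhere, so it is the required exact solution. □

## 4 Symmetric games have equilibria

*Proof of Theorem 1.* Where the state moves away from a point on both sides, two solutions of (1) only have to take the same value. Where it moves towards a point, that point has to be a steady state, and the solutions have to end on the graph of $h$. We therefore start all solutions on this graph and continue them against the direction of motion. We first do so for rightward motion, and then lay the solutions for leftward motion on top of the result.

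The substitution $(x,q_i)\mapsto(-x,1-q_i)$ preserves the assumptions and exchanges the two directions. Every statement below hence has a *mirror image*.

Write $v_j(x)=v(x,j)$ and $g_j(x)=g(x,j)$ for $j=0,1$. The complement of $R$ consists of the relatively open sets
$$F_+=\{v_0>0\},\qquad F_-=\{v_1<0\},$$
on which the direction of motion is forced. Inside $R$ we introduce the disjoint open sets
$$D_+=\{x\in\operatorname{int}R: a(x)<1,\ h'(x)>p(x,a(x))\},$$
$$D_-=\{x\in\operatorname{int}R: a(x)>0,\ h'(x)<p(x,a(x))\}.$$
At every other interior point of $R$ there is an $s$ with $[s]=a(x)$ and $p(x,s)=h'(x)$, so that resting is consistent with (1). The task is to set the state in motion on $F_\pm$, and almost everywhere on $D_\pm$.

**Lemma 3.** *Up to a set of measure zero, $D_+$ is a countable union of disjoint open intervals $J\subset D_+$, each with constants $\sigma_J$ and $\kappa_J>0$, such that for $x\in J$*
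$$a(x)<\sigma_J,\qquad p(x,s)\le h'(x)-\kappa_J\quad\text{if }a(x)\le s\le\sigma_J,\tag{4}$$
*and such that either $H(x,\sigma_J)\ge rh(x)+\kappa_J$ throughout $J$, or $H(x,\sigma_J)\le rh(x)-\kappa_J$ throughout $J$.*

We call $J$ *high* in the first case and *low* in the second.

*Proof.* Take $x\in D_+$ at which Assumption 2 holds, and let $s^*$ be the least $s>a(x)$ with $p(x,s)=h'(x)$. The function $H(x,\cdot)$ is not constant on $[a(x),s^*]$. If $s^*\le1$ this is Assumption 2, and otherwise it follows as $H(x,\cdot)$ is strictly increasing for $s\ge1$. Choose $\sigma\in(a(x),s^*)$ with $H(x,\sigma)\ne rh(x)$. By continuity, all sufficiently short intervals around $x$ have the required properties. Vitali's covering theorem finishes the proof. □

Choose $L$ such that $|g(x,s)-g(x,s')|\le L|v(x,s)-v(x,s')|$ for all $x,s,s'$. Fix a constant $C$ with
$$C>L+\max_{X\times[0,1]}|p|,\qquad rC\ge2\max|g_x|.$$
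The branch for rightward motion will have the domain
$$O_+=\{x\in F_+\}\cup\{v_1(x)>0,\ w>h(x)\}\cup\bigcup_{J\text{ low}}\{x\in J,\ rw>H(x,\sigma_J)\}.$$
For high $J$, set $\varepsilon_J(x)=\min\{\kappa_J/(2r),\operatorname{dist}(x,\partial J)\}$. We obtain $B_+$ from the set $\{(x,w,s):(x,w)\in O_+,\ v(x,s)>0\}$ by removing the closures of the three sets
$$\begin{aligned}
E_1&=\{x\in J\text{ for a high }J,\ \ w\le h(x)+\varepsilon_J(x),\ \ s\ge\sigma_J\},\\
E_2&=\{x\in J\text{ for a low }J,\ \ s\le\sigma_J\},\\
E_3&=\{x\in F_+,\ \ rw\le g_0(x)-Cv_0(x),\ \ s\ge0\}.
\end{aligned}$$
We abbreviate $e_0=g_0(x)-rw$ and $e_1=rw-g_1(x)$.

**Lemma 4.** *The set $B_+$ is a branch with domain $O_+$. On its set $Z$ we have $v>0$ and*
$$p=\frac{e_1}{v_1}\ \text{ if }e_1>Cv_1,\qquad p=-\frac{e_0}{v_0}\ \text{ if }e_0>Cv_0>0,\qquad|p|\le C\ \text{ otherwise.}\tag{5}$$

*Proof.* Let $(x,w)\in O_+$. As $v_1(x)>0$, we have $H(x,s)\to\infty$ as $s\to\infty$. We go through the possible sections.

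- Let $x\in F_+$. Then $H(x,s)\to-\infty$ as $s\to-\infty$. The section is $\mathbb R$, unless $rw\le g_0-Cv_0$. In that case it is $(-\infty,0)$, and $H(x,0)>rw$.
- Let $x$ lie in a high $J$. Then $H(x,a(x))<rw$. The section is $(a(x),\infty)$, unless $w\le h+\varepsilon_J$. In that case it is $(a(x),\sigma_J)$, and $H(x,\sigma_J)>rw$.
- Let $x$ lie in a low $J$. The section is $(\sigma_J,\infty)$, and $H(x,\sigma_J)<rw$.
- Let $x\in R$ lie in no $J$. Then $w>h(x)$, whereas the points above $x$ in the closures of $E_1$ and $E_3$ have $w\le h(x)$. The $\sigma_J$ are bounded, by (4). The section is thus $(\lambda,\infty)$, where either $\lambda=a(x)$, or $(x,\lambda)$ is a limit of points $(x_n,\sigma_{J_n})$ with $x_n$ in a low interval $J_n$. In both cases $H(x,\lambda)\le rh(x)<rw$.

Hence $H-rw$ takes both signs on each section.

Clearly $v\ge0$ on $Z$. If $v=0$ at a point of $Z$, then $x\in R$ and $w=h(x)$, so that $x$ lies in a low $J$. But there $s\ge\sigma_J$ and $v>0$.

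If $s\le1$ and $v>0$, then $H\le g_1+Cv_1$ by the choice of $C$. So $e_1>Cv_1$ implies $s>1$, which gives the first case of (5). The removal of $E_3$ gives the second. In the remaining case, either $s\in[0,1]$, or $s>1$ and $-C<p=e_1/v_1\le C$, or $s<0$ and $-C\le-e_0/v_0=p<C$.

By (5), the sections of $Z$ are locally bounded, except possibly near points of $O_+$ for which $x$ is in the closure of $F_+$ and $v_0(x)=0$. At such a point $rw>rh(x)=g_0(x)$, so the second case of (5) does not occur nearby. □

Until further notice, solutions refer to the branch $B_+$. Their slopes can be large near the zeros of $v_0$ and $v_1$, but they have an integrable bound.

**Lemma 5.** *There is an integrable function $\Lambda$ on $X$ with the following property. Let $W$ be continuous on $(c,d]$ and an exact or relaxed solution on $(c,d)$, with $W(d)=h(d)$. Then $|W'|\le\Lambda$ almost everywhere, so that $W$ extends continuously to $c$. If $v_1(c)=0$, then $W(c)\le h(c)$. If $c\in R$ is the left end point of a component of $F_+$, then $W(c)\ge h(c)$.*

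*Proof.* Extend $v_j$ to a compactly supported $C^1$ vector field on $\mathbb R$, with flow $\Phi^j_t$, and set
$$\Lambda(x)=C\sum_{j=0,1}\ \sup_{t\ge0}\ e^{-rt/2}\,\partial_x\Phi^j_t(x)\ \ge C.$$
For $n\le t\le n+1$, the positive function $\partial_x\Phi_t^j$ is at most a fixed multiple of $\partial_x\Phi^j_n$. The integral of the latter over $X$ is the length of $\Phi_n^j(X)$, which is bounded in $n$. Summing over $n$ shows that $\Lambda$ is integrable.

Evaluate $e_0$ and $e_1$ along the graph of $W$. By (5), we only have to consider points $x$ where $e_j>Cv_j>0$ for some $j$. This condition fails at $d$, because $W(d)=h(d)$. Let $\xi$ be the first point to the right of $x$ where it fails. On $[x,\xi)$, equation (5) gives
$$e_j'\ge\frac{re_j}{v_j}-\max|g_x|\ge\frac{re_j}{2v_j}.$$
Hence $e_j(x)\le e_j(\xi)e^{-rT/2}$, where $T=\int_x^\xi\mathrm dz/v_j(z)$. If $v_j(\xi)=0$, then $T=\infty$, contradicting $e_j(x)>0$. So $e_j(\xi)=Cv_j(\xi)$, and
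$$|W'(x)|=\frac{e_j(x)}{v_j(x)}\le Ce^{-rT/2}\,\frac{v_j(\xi)}{v_j(x)}=Ce^{-rT/2}\,\partial_x\Phi_T^j(x)\le\Lambda(x).$$

If one of the last two assertions failed, we would have $v_j(c)=0$ and $e_j(c)>0$ for some $j$, with $v_j>0$ just to the right of $c$. There $|W'|=e_j/v_j$, which is not integrable. □

The next lemma performs one sweep.

**Lemma 6.** *Let $Y$ be absolutely continuous on $X$, with $Y\ge h$ on $R$. Let $S\subset R$ be a closed set that contains $\overline{F_+}\setminus F_+$ and on which $Y=h$. Then there are an absolutely continuous function $\hat Y$ and a relatively open set $U\supset F_+$ with the following properties.*

*(i) $\hat Y=Y$ outside $U$, and $\hat Y>Y$ on $U\cap R$.*

*(ii) On each component of $U$, the function $\hat Y$ is a relaxed solution. The right end point of the component lies in $S\setminus U$.*

*(iii) Let $W$ be continuous on $(c,d]$ and a relaxed solution on $(c,d)$. If $d\in S$, $W(d)=h(d)$, and $W>Y$ on $(c,d)\cap R$, then $(c,d)\subset U$.*

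*Proof.* An *arch* is a function $W$ as in (iii) that satisfies one of two further conditions. Either $c\in R$ and $W(c)=Y(c)$, and then its *span* is $(c,d)$. Or $c=\underline x$ and the point $(c,W(c))$ lies in
$$O'=\{x\in F_+\}\cup\{v_1(x)>0,\ w>Y(x)\}\subset O_+,$$
and then its span is $[\underline x,d)$.

Every $W$ as in (iii) extends to an arch. To see this, continue it to the left as far as possible within the open set $O'$, and call the new left end point $c$. By Lemma 5 the limit $W(c)$ exists. If $(c,W(c))\in O'$, then $c=\underline x$. Otherwise $c\in R$, and we have to show that $W(c)=Y(c)$.

If $W(c)>Y(c)$, then $v_1(c)=0$, and Lemma 5 gives the contradiction $W(c)\le h(c)\le Y(c)$. If $W(c)<Y(c)$, then the points just to the right of $c$ lie in $F_+$. Hence $c\in S$, and Lemma 5 gives the contradiction $W(c)\ge h(c)=Y(c)$.

If the spans of two arches intersect, their pointwise maximum is an arch on the union of the spans. Indeed, where one arch ends inside the span of the other, it takes the value $Y$ at a point of $R$, and so lies strictly below the other. Moreover, the derivative of the maximum is almost everywhere that of an arch attaining it.

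Let $U$ be the union of all spans. Let $\hat Y$ be the supremum of all arches on $U$, and let $\hat Y=Y$ elsewhere. Then (i) and (iii) hold.

Let $I$ be a component of $U$. Any two spans in $I$ are linked by a finite chain of intersecting spans, so any two arches in $I$ are dominated by a third. By Lemma 5, the arches are uniformly bounded and have a common modulus of continuity. There is therefore an increasing sequence of arches whose spans exhaust $I$ and which converges to $\hat Y$ locally uniformly. The graph of the limit lies in $O'$, so $\hat Y$ is a relaxed solution on $I$. The conditions at the end points pass to the limit, as $R$ and $S$ are closed. Hence $\hat Y$ is an arch with span $I$, which gives (ii). The gluing rule, applied to $\hat Y-Y$, shows that $\hat Y$ is absolutely continuous.

Finally, take a component of $F_+$. By Assumption 1(iii), its right end point $d$ lies in $S$. Let $d_n\uparrow d$. By Lemma 5, a relaxed solution through $(d_n,h(d_n))$ can be continued to the left over the whole component. A subsequence of these solutions converges to a function as in (iii), and the span of an arch extending it contains the component. Hence $F_+\subset U$. □

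**The two sweeps.** Apply Lemma 6 with $Y=h$ and $S=R\setminus D_-$, and call the result $(Y_+,U_+)$. As $v_1>0$ on $U_+$, the closed set $R\setminus U_+$ contains $\overline{F_-}\setminus F_-$. We can thus apply the mirror image of Lemma 6 with $Y=Y_+$ and $S=R\setminus U_+$. Call the result $(V_0,U_-)$.

The set $\Sigma_0=X\setminus(U_+\cup U_-)$ is a closed subset of $R$, and $V_0=h$ on it. We divide its complement into *pieces*.

The *leftward pieces* are the components of $U_-$. Their left end points lie in $\Sigma_0$, and hence outside $U_+$. Consequently, what remains of a component of $U_+$ after removing $U_-$ is either empty or an interval with right end point in $\Sigma_0$. These intervals are the *rightward pieces*. On each piece, $V_0$ is a relaxed solution for $B_+$ or for its mirror image, and the direction of motion is towards an end point in $\Sigma_0$.

**Removing unwanted steady states.** The set $\Sigma_0$ may still meet $D_\pm$ in a set of positive measure. Let $J$ be an interval from Lemma 3 or from its mirror image, and let $c<d$ be points of $\Sigma_0\cap J$.

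If $J\subset D_+$, then in the first sweep $[c,d]\subset S$ and $Y=h$ on $[c,d]$. If $J\subset D_-$, the same is true in the second sweep. For a component of $U_+$ meeting $[c,d]$ would have its right end point in $[c,d]\subset D_-$, which the first sweep excludes. We use only this property and Lemma 6(iii), so it is sufficient to treat $J\subset D_+$.

By (4), there is a constant $M$ such that
$$-M\le p(x,s)-h'(x)\le-\kappa_J\qquad\text{if }x\in J\text{ and }a(x)\le s\le\sigma_J.\tag{6}$$

Let first $J$ be high. Continue a relaxed solution through $(d,h(d)+1/n)$ to the left. As long as $h<W<h+\varepsilon_J$, the removal of $E_1$ ensures that $W'-h'$ obeys the bounds in (6). For large $n$ this is the case on a fixed interval $(d-\eta,d]\subset[c,d]$. A subsequence converges to a relaxed solution on $(d-\eta,d)$ with $W(d)=h(d)$ and $W(x)\ge h(x)+\kappa_J(d-x)$. By Lemma 6(iii), the interval $(d-\eta,d)$ does not meet $\Sigma_0$. It follows that $\Sigma_0\cap J$ is countable.

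Let now $J$ be low, and let $c$ and $d$ be sufficiently close to a given point of $J$. The graph of $h$ over $J$ lies in $O_+$, so there is a relaxed solution $z$ on $[c,d]$ with $z(d)=h(d)$. We claim that
$$z(c)\le h(c).\tag{7}$$
If not, continue $z$ slightly to the left of $c$, and cut it off at the first point to the right of $c$ where it meets $h$. Lemma 6(iii) then gives $c\notin\Sigma_0$, a contradiction.

To connect $z$ with the graph of $h$ at $c$, we use the set
$$B_J=\{(x,w,s):x\in J,\ H(x,\sigma_J)<rw<rh(x),\ a(x)<s<\sigma_J\}.$$
As $H(x,a(x))=rh(x)$, this is a branch, and $v>0$ on its set $Z$. The slopes of its exact and relaxed solutions obey the bounds in (6). If $d-c<\kappa_J/(2rM)$ and $n$ is large, its relaxed solutions through $(c,h(c)-1/n)$ therefore extend over $[c,d]$. In the limit we obtain a continuous function $y$ on $[c,d]$ that is a relaxed solution for $B_J$ on $(c,d]$, with $y(c)=h(c)$ and $y(d)<h(d)$.

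By (7), there is a point $m\in[c,d)$ with $y(m)=z(m)$. We can thus replace $V_0$ on $[c,d]$ by $y$ on $[c,m]$ and by $z$ on $[m,d]$. The values at $c$ and $d$ do not change, and $(c,d)$ now consists of at most two rightward pieces. Each of the old pieces lies either inside or outside $(c,d)$.

The intervals $[c,d]$ for which this replacement is possible form a Vitali cover of the non-isolated points of $\Sigma_0\cap J$. Select countably many disjoint ones that cover almost all of this set. Make the replacement on each of them, and remove their interiors from $\Sigma_0$.

Doing this for every low $J$, in $D_+$ and in $D_-$, we obtain a function $V_1$ and a closed set $\Sigma\subset R$. We have $V_1=h$ on $\Sigma$, and $\Sigma\cap(D_+\cup D_-)$ has measure zero. Each component of $X\setminus\Sigma$ consists of at most two pieces.

**The equilibrium.** On the interior of each piece, use Lemma 2 to replace $V_1$ by an exact solution, with a tolerance $\varepsilon$ that tends to zero at both ends. Call the result $V$. On pieces belonging to a branch $B_J$ or its mirror image, $V'$ is uniformly bounded by (6). On the other pieces, Lemma 5 or its mirror image applies. By the gluing rule, $V$ is absolutely continuous, and $V'=h'$ almost everywhere on $\Sigma$.

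For $x$ in a piece, let $Z$ refer to the branch of that piece. Let $s(x)$ be the least $s\in Z(x,V(x))$ with $p(x,s)=V'(x)$ if there is one, and the least element of $Z(x,V(x))$ otherwise. For $x\in\Sigma\cap\operatorname{int}R$ outside $D_+\cup D_-$, let $s(x)$ be the number with $[s]=a(x)$ and $p(x,s)=h'(x)$. The rest of $\Sigma$ has measure zero, by Assumption 1(iv), and there we put $s(x)=a(x)$. Then $s$ is a Borel function, and (1) holds.

It remains to find a trajectory from each $x_0$. If $x_0\in\Sigma$, the constant function is one. Otherwise assume that $x_0$ lies in a rightward piece, the other case being its mirror image. Let $d$ be the first point of $\Sigma$ to the right of $x_0$.

The sets $Z$ of the pieces in $[x_0,d)$ are relatively closed and locally bounded, and $v>0$ on them. Where two such pieces meet, the graph of $V$ lies in the domains of both branches. Hence $v(x,s(x))$ is bounded away from zero on compact subsets of $[x_0,d)$. The inverse of
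$$t(x)=\int_{x_0}^x\frac{\mathrm d\xi}{v(\xi,s(\xi))}$$
then solves the state equation. If it reaches $d$ in finite time, we continue it by the constant $d$.

By Lemma 1, the strategy $[s(x)]$ defines an equilibrium, and all its trajectories from $x_0$ have payoff $V(x_0)$. They are monotone, as shown in Section 2. □

## 5 Asymmetric games need not have equilibria

*Proof of Theorem 2.* The example has a tipping point between two attractors. Both players want to leave the tipping point, but they prefer different attractors.

After an affine change of variables, we may take actions in $[-1,1]$. Let $X=[-3,3]$, $r=1/1000$ and $b(x)=6x-x^3$, and consider
$$\dot x=b(x)+q_1+q_2,\qquad u_1=k(x)-\gamma(x)q_1^2,\qquad u_2=k(-x)-\gamma(x)q_2^2.$$
The function $k$ is smooth. It equals $1$ on $[-3,-2]$, $0$ on $[-1,1]$ and $3$ on $[2,3]$, and it is monotone on the two remaining intervals. The function $\gamma:X\to[0,12]$ is smooth and even. It equals $12$ for $|x|\le1$ and $0$ for $|x|\ge2$. Assumption 1 holds, and the reflection $(x,q_1,q_2)\mapsto(-x,-q_2,-q_1)$ maps equilibria to equilibria.

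We multiply all payoffs by $r$, so that they lie in $[-12,3]$. On $[1,2]$ the velocity is at least $2$, whatever the actions. A path that reaches the state $1$ by time $25$ therefore stays in $[2,3]$ from time $26$ onwards. As $15\cdot26\,r<0.4$, we find:

(a) A path that reaches the state $1$ by time $25$ gives player 1 more than $2.6$, and player 2 more than $0.6$.

(b) A path that stays below the state $1$ gives player 1 at most $1$.

Assume that $\phi$ is an equilibrium, with payoffs $W_i(x)$ and velocity $\psi=b+\phi_1+\phi_2$. Then $W_i(x)$ is the highest payoff that player $i$ can obtain by a deviation from $x$. Call a trajectory *optimal* if it gives both players these payoffs. As deviations can be concatenated, every tail of an optimal trajectory is optimal.

**Lemma 7.** *If an optimal trajectory from $x_0\in[0,1)$ reaches the state $1$, then $0<\phi_i<1/2$ and $\psi\ge1/24$ almost everywhere on $[x_0,1]$.*

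*Proof.* The trajectory is increasing. The chain rule, applied to the indicator function of $\{\psi\le0\}$, shows that $\psi>0$ almost everywhere on $[x_0,1]$. As tails are optimal, $W_i(x(t))$ is Lipschitz in $t$, with derivative $r(W_i-u_i)$. In particular $W_i$ is continuous on $[x_0,1]$.

By (a) we have $W_i(1)>1/2$. Let $[z_0,1]$ be the largest subinterval of $[x_0,1]$ containing $1$ on which $W_1,W_2\ge1/2$. For $z<z'$ in this interval, changing variables from time to state gives
$$W_i(z')-W_i(z)\ge r\int_z^{z'}\frac{W_i+12\phi_i^2}{\psi}\,\mathrm dx.\tag{8}$$
This is an inequality because time spent at rest is omitted on the right. It follows that $W_i$ is increasing and that $1/\psi$ is integrable on $[z_0,1]$.

Fix an action $q$ and a positive integer $n$, and let $j\ne i$. Define $\tilde q(x)=q$ where $b+\phi_j+q>1/n$, and $\tilde q(x)=\phi_i(x)$ elsewhere. The resulting velocity $\tilde\psi$ is positive almost everywhere, and $1/\tilde\psi$ is integrable. Player $i$ can hence travel from $z$ to $z'$ with the actions $\tilde q$, in time $\int_z^{z'}\mathrm dx/\tilde\psi$, and then follow an optimal trajectory. As this is not an improvement,
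$$W_i(z')-W_i(z)\le r\int_z^{z'}\frac{W_i(z')+12\tilde q^2}{\tilde\psi}\,\mathrm dx.\tag{9}$$

Differentiate (8) and (9), for all rational $q$ and all $n$. We find that, for almost all $x\in[z_0,1]$, the action $\phi_i(x)$ minimises
$$\frac{W_i+12q^2}{b+\phi_j+q}$$
among the actions $q$ that make the denominator positive. The derivative of this quotient has the sign of
$$24q(b+\phi_j+q)-W_i-12q^2.\tag{10}$$
This is negative for $q\le0$, so that $\phi_1,\phi_2>0$. Then $b+\phi_j>0$, and as $W_i\le3$, the expression (10) is positive for $q\ge1/2$. Hence $\phi_i<1/2$, and (10) vanishes at $q=\phi_i$. This gives $24\phi_i\psi\ge1/2$, and so $\psi\ge1/24$.

There is consequently a trajectory from $z_0$ that reaches the state $1$ by time $24$. By (a) we have $W_i(z_0)>1/2$ for both players, and continuity implies that $z_0=x_0$. □

Let $\xi$ be the infimum of the states in $[0,1]$ from which an optimal trajectory reaches the state $1$. By the lemma, some trajectory from $\xi$ reaches $1$ by time $24$.

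Suppose that $\xi>0$. From a state slightly to the left of $\xi$, the action $q_1=1$ gives a velocity of at least $b>0$, and it brings the state to $\xi$ within one unit of time. By (a), player 1 can obtain more than $2.6$. By (b), that player's equilibrium payoff is at most $1$. Hence $\xi=0$, and the conclusions of Lemma 7 hold almost everywhere on $[0,1]$.

The same is true for the reflected equilibrium. Therefore $\phi_2>-1/2$ and $\psi<0$ almost everywhere on $[-1,0]$. No trajectory from a state $x_0\in(-1/24,0)$ can move to the right, so that $W_1(x_0)\le1$ by (b). But the action $q_1=1$ gives a velocity of at least $b+1/2\ge1/4$ almost everywhere on $[x_0,0]$. Player 1 can thus reach $\xi=0$ within one unit of time, and so obtain more than $2.6$ by (a). We conclude that the game has no equilibrium. □
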